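\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Folds and multiple solutions in the multilinear Pagerank of a random tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multilinear Pagerank equation may have several solutions, and its solution curve may fold back as the parameter $\alpha\in[0,1)$ grows. Bucci and Poloni designed a continuation method that passes such folds, and tested it on random stochastic tensors with entries in $\{0,1\}$. We determine how likely the two phenomena are in their random model (quadratic equation, uniform teleportation) as the size $n$ tends to infinity. The curve that starts at $\alpha=0$ folds with probability $n^{-(1+o(1))n}$. Multiple solutions are far more common: they occur for some $\alpha$ with probability $(2/\e+o(1))^n$. For a fixed $\alpha\in(\frac12,1)$ they occur with probability $\exp(-\Theta(n\log\cdots\log n))$, where the number of logarithms increases by one at each point of an explicit infinite sequence of thresholds. The first change, from $n\log n$ to $n\log\log n$, takes place at $\alpha=(1+2\sqrt2)/4$.
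\end{abstract}

\section{Introduction}

Let $*$ be a binary operation on the set of \emph{states} $[n]=\{1,\dots,n\}$, and let $R\in\mathbb{R}^{n\times n^2}$ be the matrix whose column $(j,l)$ has a one in row $j*l$ and zeros elsewhere. For $x,y\in\mathbb{R}^n$, write
\[
x*y=R(x\otimes y),\qquad\text{that is,}\qquad (x*y)_i=\sum_{j*l=i}x_jy_l .
\]
Let $\one$ be the all-ones vector and $u=\one/n$. We study the \emph{multilinear Pagerank equation}
\begin{equation}\label{mlpr}
x=f_\alpha(x),\qquad f_\alpha(x)=\alpha\,x*x+(1-\alpha)u,\qquad \alpha\in[0,1).
\end{equation}
By a \emph{solution} we always mean a stochastic one: $x\ge0$ and $\one^Tx=1$. We denote by $\cS$ the set of pairs $(x,\alpha)$ such that $x$ is a solution, and by $\cS^*$ the connected component of $\cS$ that contains $(u,0)$. We say that $\cS^*$ \emph{folds} if it contains two distinct points with the same $\alpha$.

The equation was introduced, for arbitrary stochastic tensors, by Gleich, Lim and Yu~\cite{GLY}. Its solution is unique when $\alpha\le\frac12$, but need not be unique beyond this value~\cite{BP,GLY,MP}. Meini and Poloni~\cite{MP} traced the difficulty of the hardest benchmark in~\cite{GLY} to a fold, and turning points of a different homotopy are reported in~\cite{KLL}. Bucci and Poloni~\cite{BP} overcame folds by following $\cS^*$ as a curve in $\mathbb{R}^{n+1}$. They tested their method on $100\,000$ problems with $n=5$, drawn from the following model:
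\begin{equation}\label{model}
\text{the $n^2$ products $j*l$ are independent and uniform in $[n]$.}
\end{equation}
For $\alpha=0.99$, Newton's method failed on $693$ of these problems and continuation on none. The behavior on larger problems was left open.

This experiment suggests a question about the equation itself. \emph{How likely is it, in the model~\eqref{model}, that the curve folds, or that a second solution exists? And are these essentially the same event?}

The uniqueness results that we know of, such as~\cite{FT,GLY,LLNV}, are deterministic sufficient conditions. A representative one is $\alpha\mathcal T<1$, where $\mathcal T$ is the best Lipschitz constant of $x\mapsto x*x$ on stochastic vectors in the $1$-norm. Fasino and Tudisco computed $\mathcal T$ exactly~\cite[Corollary~5.2 and Theorem~6.1]{FT}. Their formula gives $\mathcal T=2$ as soon as $\{j*l,l*j\}$ and $\{j*l',l'*j\}$ are disjoint for some $j,l,l'$. On a typical instance of~\eqref{model}, this criterion therefore does not go beyond $\alpha<\frac12$.

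In this paper we answer the question for $n\to\infty$. We show that
\begin{align*}
\PP(\cS^*\text{ folds})&=n^{-(1+o(1))n},\\
\PP(\text{several solutions for some }\alpha\in[0,1))&=(2/\e+o(1))^n .
\end{align*}
Thus the two events are very different. When additional solutions exist, they almost always lie off the curve $\cS^*$, and a method that follows this curve does not meet them.

For a fixed $\alpha$ there are infinitely many intermediate regimes. Let $\log^{(k)}$ be the $k$-fold iterated logarithm, with $\log^{(0)}n=n$, and define
\begin{equation}\label{thresholds}
\gamma_k(z)=\frac{2+z+z^2+\dots+z^k}{4z^{k-1}},\qquad \alpha_k=\inf_{0<z\le2}\gamma_k(z).
\end{equation}
These numbers increase to $1$, and the first ones are $\alpha_1=\frac12$, $\alpha_2=\frac{1+2\sqrt2}{4}\approx0.957$ and $\alpha_3\approx0.993$. If $\alpha>\frac12$ is fixed and $\alpha_k\le\alpha<\alpha_{k+1}$, we prove that
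\[
\PP(\text{several solutions at }\alpha)=\exp\bigl(-\Theta(n\log^{(k)}n)\bigr).
\]

The constant $2/\e$ comes from the following event: some state $a$ satisfies $a*a=a$, and the maps $j\mapsto a*j$ and $j\mapsto j*a$ form an acyclic automaton with sink $a$. Acyclic automata have been enumerated in~\cite{Lis,Pri}, with fine asymptotics for related classes in~\cite{EFW}, and we claim no novelty for the rough count that we need. Our main task is to show that no other mechanism is exponentially more likely. To this end we bound the probability that a weighted sum of random mappings has spectral radius below one. The proof combines the method of types~\cite[Chapter~11]{CT} with Laplace transforms of weighted sums of independent variables, a tool familiar from the theory of the smoothing transformation~\cite{DL}.

Section~\ref{sec:shape} derives a scalar inequality that all solutions satisfy outside a very unlikely event. Section~\ref{sec:folds} deals with folds. Multiple solutions are treated in Section~\ref{sec:fixed} for fixed $\alpha$, and in Section~\ref{sec:all} for the whole interval. Section~\ref{sec:conclusions} lists what remains open.

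\section{Shape of the solutions}\label{sec:shape}

From now on $*$ is drawn from~\eqref{model}, and $n$ is large enough in terms of the parameters declared fixed. Error terms are uniform in all other quantities. We write $\norm{\cdot}$ for the $1$-norm and for the induced matrix norm, which is the largest norm of a column, and we set $x(J)=\sum_{j\in J}x_j$. We have $\norm{x*y}\le\norm x\norm y$, with equality if $x,y\ge0$. Every solution is strictly positive, because $x\ge(1-\alpha)u$.

A standard discrepancy estimate shows that the product of two spread-out vectors is almost uniform.

\begin{lemma}\label{lem:disc}
With probability at least $1-\exp(-n\log^2n)$, all vectors $y,y'\ge0$ satisfy
\begin{equation}\label{disc}
\norm[\big]{y*y'-\norm y\norm{y'}u}\le2\log n\,\bigl(n\norm y\norm y_\infty\norm{y'}\norm{y'}_\infty\bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $J,J',M\subseteq[n]$, the number $(\one_J*\one_{J'})(M)$ is binomial with $|J||J'|$ trials and success probability $|M|/n$. By Hoeffding's inequality, it exceeds its mean by more than $(n|J||J'|)^{1/2}\log n$ with probability at most $\exp(-2n\log^2n)$. We exclude these events for all $8^n$ triples. The norm of a vector with zero sum is twice its largest sum over a subset, so~\eqref{disc} holds for indicator vectors.

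In general, write $y=\int_0^{\norm y_\infty}\one_{J_t}\,dt$ with $J_t=\{j:y_j>t\}$, and likewise for $y'$. The claim follows from bilinearity and the Cauchy--Schwarz bound $\int|J_t|^{1/2}dt\le(\norm y\norm y_\infty)^{1/2}$.
\end{proof}

We measure the concentration of a stochastic vector by
\[
T(x)=\{j:x_j>n^{-2/3}\},\qquad p(x)=x(T(x)).
\]
Note that $|T(x)|\le n^{2/3}$. Put $s_k(z)=1+z+\dots+z^{k-1}$, with $s_0=0$, and
\[
g(\alpha,p)=1-\alpha+\alpha(1-p)^2,\qquad \Psi_k(\alpha,p)=1-p-g(\alpha,p)\,s_k(2\alpha p).
\]
The idea behind the next lemma is that $f_\alpha$ creates a mass $g$ that is almost uniform. Products with the concentrated part multiply this mass by $2\alpha p$ at each step, and several steps are needed before it can become concentrated.

\begin{lemma}\label{lem:shape}
Fix $k\ge1$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, with probability at least $1-\exp(-cn\log^{(k)}n)$, every $(x,\alpha)\in\cS$ satisfies
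\[
\norm{x-u}\le4p(x)+o(1)\qquad\text{and}\qquad\Psi_{k+1}(\alpha,p(x))\ge-\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\delta=2^{-k-3}\varepsilon$ and $L=\frac14\delta^2\log^{(k)}n$. Define $K_0=1/\delta$ and $K_{i+1}=\exp(LK_i/\delta)$, an increasing sequence. We claim that $K_i\le(\log^{(k-i)}n)^{1/4}$ for $1\le i\le k$. For $i=1$ this is an equality. If it holds for some $i<k$ and $\ell=\log^{(k-i)}n$, then $LK_i/\delta\le\ell^{1/4}(\log\ell)/\delta\le\ell/4$, which gives it for $i+1$. In particular $K_k\le n^{1/4}$. We now increase the last term, and set $K_k=n^{1/3}$.

We assume~\eqref{disc} and the following property: for every $i<k$, every state $a$ and every set $M$ with $|M|\le n/K_{i+1}$,
\begin{equation}\label{lines}
|\{j:a*j\in M\}|\le\delta n/K_i,\qquad|\{j:j*a\in M\}|\le\delta n/K_i .
\end{equation}
Since $K_{i+1}^{-\delta n/K_i}\le\e^{-Ln}$, a union bound over $i$, $a$, $M$ and the set of indices $j$ shows that~\eqref{lines} fails with probability at most $2kn4^n\e^{-Ln}$. Both assumptions therefore hold with probability at least $1-\e^{-Ln/2}$.

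Let $(x,\alpha)\in\cS$, $p=p(x)$ and $g=g(\alpha,p)$. Write $x=x'+y$, where $x'$ is the restriction of $x$ to $T(x)$. By~\eqref{disc},
\[
\norm{y*y-(1-p)^2u}\le2n^{-1/6}\log n=o(1).
\]
Also $\norm{x*x-y*y}=1-(1-p)^2\le2p$. Hence $\norm{x-u}\le\norm{x*x-u}\le4p+o(1)$.

For the second claim, let $T_i=\{j:x_j>K_i/n\}$ and $t_i=1-x(T_i)$. Then $T_0\supseteq\dots\supseteq T_k=T(x)$ and $|T_i|\le n/K_i\le\delta n$. Equation~\eqref{mlpr} gives
\[
x\ge\bigl[(1-\alpha)u+\alpha\,y*y\bigr]+\alpha\,(x'*y+y*x').
\]
The vector in square brackets is within $o(1)$ of $gu$, so it has mass at least $g-2\delta$ outside each $T_i$. Let $a\in T(x)$ and $i<k$. The states $j\notin T_i$ carry a mass $t_i$ of $y$. By~\eqref{lines}, those among them with $a*j\in T_{i+1}$ carry at most $\delta$, and the same is true for $j*a$. It follows that
\[
t_0\ge g-2\delta,\qquad t_{i+1}\ge g-2\delta+2\alpha p\,(t_i-\delta)\ge g-4\delta+2\alpha p\,t_i .
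\]
Therefore $1-p=t_k\ge(g-4\delta)s_{k+1}(2\alpha p)\ge g\,s_{k+1}(2\alpha p)-\varepsilon$.
\end{proof}

The sign of $\Psi_k$ is governed by the functions in~\eqref{thresholds}.

\begin{lemma}\label{lem:sign}
The following statements hold.
\begin{enumerate}
\item For $\alpha,p\in(0,1]$, the numbers $\Psi_k(\alpha,p)$ and $\alpha-\gamma_k(2\alpha p)$ have the same sign. Moreover, $\Psi_k(0,p)=-p$.
\item We have $\frac12=\alpha_1<\alpha_2<\cdots$ and $\alpha_k\to1$. If $0<\theta<2$, then $\gamma_k>1$ on $(0,\theta]$ for all large $k$.
\item If $k\ge2$ and $\alpha\in[\alpha_k,1)$, then $\Psi_k(\alpha,p)\ge0$ for some $p\in[\frac12,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item With $z=2\alpha p$ we have $g=1-z+pz/2$. For $z>0$ this gives
\[
\Psi_k(\alpha,p)=z^k-p\bigl(1+\tfrac z2s_k(z)\bigr)=2pz^{k-1}\bigl(\alpha-\gamma_k(z)\bigr).
\]
The value at $\alpha=0$ is immediate.
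\item From $\gamma_1(z)=(2+z)/4$ and $\gamma_{k+1}(z)-\gamma_k(z)=(2-z)/(4z^k)$ we get
\[
\gamma_k(z)=1-\frac{2-z}{4}\Bigl(1-\sum_{i=1}^{k-1}z^{-i}\Bigr).
\]
For $k\ge2$ this is at least $1$ on $(0,1]\cup\{2\}$, and less than $1$ just to the left of $2$. So $\alpha_k<1$, and the infimum is attained in $(1,2)$. As $\gamma_{k-1}<\gamma_k$ there, we have $\alpha_{k-1}<\alpha_k$. If $\theta<2$, then $\sum_{i=1}^{k-1}\theta^{-i}>1$ for large $k$, and so $\gamma_k>1$ on $(0,\theta]$. For these $k$ we have $\alpha_k\ge\gamma_1(\theta)$, which proves $\alpha_k\to1$.
\item Take a minimizer $z\in(1,2)$ of $\gamma_k$, and $p=z/(2\alpha)$. Then $p\ge\frac12$, and $p\le1$ because $\alpha\ge\gamma_1(z)\ge z/2$. Now apply the first point.\qedhere
\end{enumerate}
\end{proof}

\section{Folds of the curve}\label{sec:folds}

We use a theorem of Browder~\cite{Bro}. If $\mathcal K\subset\mathbb{R}^n$ is nonempty, compact and convex, and $F:\mathcal K\times[0,t]\to\mathcal K$ is continuous, then $\{(x,\alpha):F(x,\alpha)=x\}$ has a connected subset that projects onto $[0,t]$. Since $u$ is the only solution at $\alpha=0$, the set $\cS^*$ always contains a point above each $\alpha\in[0,1)$.

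\begin{lemma}\label{lem:curve}
Fix $\varepsilon\in(0,\frac12)$. With probability at least $1-n^{-(1-2\varepsilon)n}$, for each $\alpha\in[0,1)$ there is exactly one solution $x(\alpha)$ within distance $\varepsilon/40$ of $u$. On the same event, $\norm{x(\alpha)-u}=O(n^{-1/2}\log n)$, the function $x(\alpha)$ is analytic, and $\cS^*$ is its graph.
\end{lemma}

\begin{proof}
Let $P_x$ be the matrix of $d\mapsto x*d+d*x$. It preserves $\Delta_0=\{d:\one^Td=0\}$. The matrix $A=P_u$ has column sums $2$ and entries
\[
A_{ij}=\tfrac1n|\{l:l*j=i\}|+\tfrac1n|\{l:j*l=i\}| .
\]
Let $H$ be obtained from $A$ by setting to zero the entries smaller than $n^{-\varepsilon}$. Each column of $H$ has at most $2n^\varepsilon$ nonzero entries. If column $j$ has sum greater than $1-\varepsilon$, then at least $(1-\varepsilon)n-1$ of the $2n-1$ products involving $j$ lie in a set of size at most $2n^\varepsilon$. Hence
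\[
\PP(\norm H>1-\varepsilon)\le n\,2^n4^n(2n^{\varepsilon-1})^{(1-\varepsilon)n-1}=n^{-((1-\varepsilon)^2+o(1))n}.
\]
With the probability in the statement, we may thus assume both $\norm H\le1-\varepsilon$ and~\eqref{disc}.

The matrix $B=A-2u\one^T$ agrees with $A$ on $\Delta_0$, and $\norm B\le4$. By~\eqref{disc}, $\norm{By}=o(1)$ whenever $y\ge0$, $\norm y\le2$ and $\norm y_\infty\le n^{-\varepsilon}$. This applies to the columns of $A-H$ and of $2u\one^T$. So $E=B^2-BH$ satisfies $\norm E=o(1)$. The identity
\[
(I-\alpha B)\bigl(I+\alpha B(I-\alpha H)^{-1}\bigr)=I-\alpha^2E(I-\alpha H)^{-1}
\]
and the bound $\norm{(I-\alpha H)^{-1}}\le1/\varepsilon$ now give
\[
\norm{(I-\alpha B)^{-1}}\le C:=10/\varepsilon\qquad\text{for all }\alpha\in[0,1].
\]

Let $r=1/(4C)=\varepsilon/40$. If $x=u+d$ is a solution, then
\[
d=\alpha(I-\alpha B)^{-1}(u*u-u+d*d).
\]
If $\norm d\le r$, we obtain $\norm d\le C\norm{u*u-u}+\frac14\norm d$, so that $\norm d\le4Cn^{-1/2}\log n<r$ by~\eqref{disc}. Two such solutions with the same $\alpha$ satisfy $\norm{d-d'}\le2Cr\norm{d-d'}$, and hence coincide. No solution is at distance exactly $r$ from $u$, so the connected set $\cS^*$ stays within distance $r$. By Browder's theorem, it is the graph of a function $x(\alpha)$ defined on $[0,1)$.

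Finally, if $\norm{x-u}\le r$, then $\norm{P_x-A}\le1/(2C)$. So $I-\alpha P_x$ is invertible on $\Delta_0$, with an inverse of norm at most $2C$. The implicit function theorem shows that $x(\alpha)$ is analytic.
\end{proof}

\begin{thm}\label{thm:fold}
In the model~\eqref{model}, $\cS^*$ folds with probability $n^{-(1+o(1))n}$.
\end{thm}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:curve}, since $\varepsilon$ is arbitrary.

For the lower bound, fix two states $a,b$, and let $V=[n]\setminus\{a,b\}$. Fix $D\subset V$ with $|D|=\lceil n/\log n\rceil$, and partition $V$ into at most $n/300$ groups of size at most $600$. Consider the event that
\begin{itemize}
\item $a*j=a$ for all $j$, and $b*a=a$;
\item $j*a=b$ for all $j\in D$;
\item $j*l\in D$ whenever $j$ and $l$ belong to the same group;
\item all other products lie in $V$.
\end{itemize}
Its probability is at least
\[
n^{-(n+1+|D|)}(\log n)^{-600n}(1-2/n)^{n^2}=n^{-(1+o(1))n}.
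\]
We show that $\cS^*$ folds on this event. Every solution satisfies
\[
x_a=\alpha x_a+\alpha x_ax_b+\frac{1-\alpha}n,\qquad x_b=\alpha x_a\,x(D)+\frac{1-\alpha}n .
\]
The first equation gives $x_a\ge1/n$. Eliminating $x_b$, we find
\begin{equation}\label{gadget}
(1-\alpha)\Bigl(1-\frac{1+\alpha x_a}{nx_a}\Bigr)=\alpha^2x_a\,x(D).
\end{equation}
If $x_a\le\frac14$, then $x_b\le\frac14+\frac1n$ and $x(V)\ge\frac13$. Summing over the groups $G$ and using the Cauchy--Schwarz inequality, we then get $x(D)\ge\alpha\sum_Gx(G)^2\ge33\alpha/n$. Thus~\eqref{gadget} implies
\begin{equation}\label{twobounds}
1-\alpha\le\frac8n\quad\text{if }x_a=\frac4n,\qquad\qquad 1-\alpha\ge\frac{33\alpha^3x_a}{n}\quad\text{if }x_a\le\frac14 .
\end{equation}

Suppose that $\cS^*$ does not fold. It is then the graph of a function $x(\alpha)$ on $[0,1)$. This function is continuous, because its graph is closed and its values lie in a compact set. We have $x_a(0)=1/n$, while the second bound in~\eqref{twobounds} and $x_a\ge1/n$ force $x_a(\alpha)>\frac14$ for $\alpha$ close to $1$. So there are $\alpha'<\alpha''$ with $x_a(\alpha')=4/n$ and $x_a(\alpha'')=\frac14$. But then
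\[
\frac8n\ge1-\alpha'>1-\alpha''\ge\frac{33}{4n}\Bigl(1-\frac8n\Bigr)^3,
\]
which is false for large $n$.
\end{proof}

\begin{rem}
On the event of Lemma~\ref{lem:curve}, no continuation is needed. Apply Newton's method within the hyperplane $\one^Tx=1$, starting from $x_0=u$. The errors $d_i=x_i-x(\alpha)$ satisfy $(I-\alpha P_{x_i})d_{i+1}=-\alpha\,d_i*d_i$. Since $\norm{d_0}=o(1)$, induction gives $\norm{d_{i+1}}\le2C\norm{d_i}^2$. The method thus converges quadratically for every $\alpha\in[0,1)$.
\end{rem}

\section{Multiple solutions for a fixed parameter}\label{sec:fixed}

A \emph{funnel of depth $k$} is a chain $[n]=N_0\supseteq N_1\supseteq\dots\supseteq N_k=\{a\}$ such that
\[
a*j\in N_{i+1}\quad\text{and}\quad j*a\in N_{i+1}\qquad\text{for all }j\in N_i,\ 0\le i<k.
\]
This condition involves only one row and one column of the multiplication table. Still, it is enough to produce a concentrated solution.

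\begin{lemma}\label{lem:funnel}
If $*$ has a funnel of depth $k\ge2$, then for every $\alpha\in[\alpha_k,1)$ there is a solution with $x_a\ge\frac12$.
\end{lemma}

\begin{proof}
Take $p$ from point 3 of Lemma~\ref{lem:sign}, and let $z=2\alpha p$ and $g=g(\alpha,p)$, so that $gs_k(z)\le1-p$. Put $t_i(x)=1-x(N_i)$. Let $\mathcal K$ be the set of stochastic vectors with $t_i(x)\le gs_i(z)$ for $0\le i\le k$. It is compact and convex, and it contains the unit vector at $a$.

Let $x\in\mathcal K$ and $t=1-x_a$. Then $t_i(x)\le t\le1-p$. A product can lie outside $N_{i+1}$ only if neither factor is $a$, or if one factor is $a$ and the other lies outside $N_i$. Hence
\[
t_{i+1}(f_\alpha(x))\le1-\alpha+\alpha t^2+2\alpha(1-t)\,t_i(x).
\]
The right-hand side increases with $t$ on $[t_i(x),1]$. Replacing $t$ with $1-p$, we bound it by $g+zt_i(x)\le gs_{i+1}(z)$. So $f_\alpha(\mathcal K)\subseteq\mathcal K$, and Brouwer's theorem gives a solution with $x_a\ge p\ge\frac12$.
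\end{proof}

\begin{thm}\label{thm:fixed}
Fix $\alpha\in(\frac12,1)$, and let $k\ge1$ be such that $\alpha_k\le\alpha<\alpha_{k+1}$. In the model~\eqref{model}, equation~\eqref{mlpr} has more than one solution with probability
\[
\exp\bigl(-\Theta(n\log^{(k)}n)\bigr),
\]
where the implied constants depend on $\alpha$. The same estimate holds for the probability that uniqueness fails for some parameter in $[0,\alpha]$.
\end{thm}

\begin{proof}
\emph{Upper bound.} By Lemma~\ref{lem:sign}, $\Psi_{k+1}$ is negative on the compact set $[0,\alpha]\times[10^{-3},1]$. We apply Lemma~\ref{lem:shape} with $\varepsilon$ so small that $\Psi_{k+1}<-\varepsilon$ on this set. Outside an event of probability $\exp(-cn\log^{(k)}n)$, every solution with parameter in $[0,\alpha]$ has $p(x)<10^{-3}$, and so $\norm{x-u}\le1/160$. Lemma~\ref{lem:curve} with $\varepsilon=\frac14$ gives uniqueness in this ball, outside a further event of probability at most $n^{-n/2}$.

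\emph{Lower bound for $k\ge2$.} Fix a chain with $|N_i|=\lceil n/\log^{(k-i)}n\rceil$ for $1\le i\le k$. Then $\log(n/|N_{i+1}|)\le\log^{(k-i)}n$, so the chain is a funnel with probability at least
\[
\frac1n\prod_{i=0}^{k-1}\Bigl(\frac{|N_{i+1}|}{n}\Bigr)^{2|N_i|}\ge\exp\bigl(-2n\log^{(k)}n-O(n)\bigr).
\]
Lemma~\ref{lem:funnel} then provides a solution with $x_a\ge\frac12$. Lemma~\ref{lem:curve} provides another one near $u$, except with the much smaller probability $n^{-n/2}$.

\emph{Lower bound for $k=1$.} Let $p_1=1-1/(2\alpha)$, fix an integer $q>1/(\alpha p_1)$, and let $V=[n]\setminus[q]$. Consider the event that
\begin{itemize}
\item $i*i'=1$ for all $i,i'\le q$;
\item $i*j=j*i=i+1$ for all $i<q$ and $j\in V$;
\item all other products lie in $V$.
\end{itemize}
Its probability is at least $n^{-2qn}(1-q/n)^{n^2}=\exp(-O(n\log n))$. For $p\in[0,1]$, define
\[
\xi_1(p)=\alpha p^2+\frac{1-\alpha}n,\qquad\xi_{i+1}(p)=2\alpha(1-p)\xi_i(p)+\frac{1-\alpha}n ,
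\]
and $G(p)=\sum_{i=1}^q\xi_i(p)$. Then $G(p)=\alpha p^2s_q(2\alpha(1-p))+o(1)$. Fix $p_0\in(0,p_1)$ with $2^qp_0<1$. We have $G(0)>0$, $G(p_0)<p_0$ and $G(p_1)>p_1$. So $G$ has two fixed points in $(0,p_1)$.

For each such fixed point $p$, the stochastic vectors with $x_i=\xi_i(p)$ for all $i\le q$ form a nonempty compact convex set. On our event, $f_\alpha$ maps this set to itself. The two sets are disjoint, and each contains a solution by Brouwer's theorem.
\end{proof}

\section{Multiple solutions on the whole interval}\label{sec:all}

When $\alpha$ may approach $1$, funnels of any depth become usable, and the probability of a second solution is only exponentially small. To find the exponent, we must also control solutions that divide their mass among many states. The next lemma does this. Its bound depends on the weights only through a lower bound on their sum. We denote the spectral radius by $\rho$.

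\begin{lemma}\label{lem:radius}
Fix $\theta\in(1,2]$. Let $T\subset[n]$ with $|T|\le n^{2/3}$, and let $(w_\lambda)$ be a finite family of weights in $[1/n,1]$ with $\theta\le\sum_\lambda w_\lambda\le2$. Let the states $\phi_\lambda(j)$, for all $\lambda$ and all $j\notin T$, be independent and uniform in $[n]$. Define $W\in\mathbb{R}^{n\times n}$ by
\[
(Wh)_j=\sum_\lambda w_\lambda h_{\phi_\lambda(j)}\quad(j\notin T),\qquad(Wh)_j=0\quad(j\in T).
\]
Then, uniformly in $T$ and in the weights,
\[
\PP(\rho(W)<1)\le\exp\bigl(-(\theta-1-\log\theta)n+o(n)\bigr).
\]
\end{lemma}

\begin{proof}
Fix an integer $q$, put $\eta=1/q$, and assume that $q$ is so large that $\theta'=\e^{-\eta}\theta>1$. Let $\Gamma=\{1,\e^\eta,\e^{2\eta},\dots\}$, and let $\lfloor t\rfloor_\Gamma$ be the largest element of $\Gamma$ not exceeding $\max(t,1)$. Note that $\lfloor t\rfloor_\Gamma\ge\e^{-\eta}t$.

A \emph{label} is a pair $(b,y)\in[2q]\times\Gamma$, and $b$ is its \emph{class}. Given $Q\subseteq[2q]$, let $\Phi_Q$ be the map that sends a family of labels $(b_\lambda,y_\lambda)_\lambda$ to the label $(b,y)$ with
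\[
b=\max_\lambda b_\lambda,\qquad
y=\begin{cases}\bigl\lfloor\sum_{\lambda:\,b_\lambda=b}w_\lambda y_\lambda\bigr\rfloor_\Gamma&\text{if }b\in Q,\\[2pt]1&\text{if }b\notin Q.\end{cases}
\]
Let $\mathcal L$ be the set of labels with $y\le\exp(\log^2n)$, so that $|\mathcal L|=O(\log^2n)$.

\medskip\noindent\emph{Step 1: a labelling.} We claim that if $\rho(W)<1$, then there are $Q\subseteq[2q]$, a set $Z\supseteq T$ with $|Z|\le2n/\log n$, and a map $\ell:[n]\to\mathcal L$ with two properties. Each class $b\notin Q$ is given to at most $\eta n$ states, and
\begin{equation}\label{rule}
\ell(j)=\Phi_Q\bigl((\ell(\phi_\lambda(j)))_\lambda\bigr)\qquad\text{for all }j\notin Z.
\end{equation}

Let $h=\sum_{i\ge0}W^i\one$, so that $h=\one+Wh\ge\one$. For $j\notin T$, the number $h_j^*=\max_\lambda h_{\phi_\lambda(j)}$ satisfies $h_j^*/n\le h_j\le3h_j^*$. For $\omega\in[0,1)$, put
\[
\beta(j)=\Bigl\lfloor\omega+\frac{\log h_j}{\log^2n}\Bigr\rfloor .
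\]
For each $j\notin T$, the equality $\beta(j)=\max_\lambda\beta(\phi_\lambda(j))$ fails on a set of values $\omega$ of measure at most $1/\log n$. We choose $\omega$ so that it fails for at most $n/\log n$ states, and let $Z$ consist of these states and of $T$.

Sort the $n$ numbers $\beta(j)$ in nondecreasing order, and mark the values found in positions $\lceil in/q\rceil$, $i=1,\dots,q$. The states with a given marked value form a \emph{marked} class. The states with values strictly between two consecutive marked values form an unmarked class, and so do those below the first marked value. There are at most $2q$ classes, and each unmarked one has at most $\eta n$ states. Number the classes in increasing order of $\beta$. Let $b(j)$ be the number of the class of $j$, and $Q$ the set of numbers of marked classes. Then $b(j)=\max_\lambda b(\phi_\lambda(j))$ for $j\notin Z$.

To define $y$, start from $y(j)=1$ for all $j$. Then repeatedly replace all the $y(j)$ with $j\notin Z$ by the values prescribed by~\eqref{rule}. This operation is monotone, so the iterates are nondecreasing. On an unmarked class they remain equal to $1$. On a marked class, let $h_{\min}$ be the least value of $h$. Since $Wh\le h$, the inequality $y(j)\le h_j/h_{\min}$ is preserved on this class, and $h_j/h_{\min}\le\exp(\log^2n)$. The iterates take finitely many values, so they become constant. Their limit gives the required map $\ell(j)=(b(j),y(j))$.

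\medskip\noindent\emph{Step 2: counting the labellings.} We take a union bound over the triples $(Q,Z,\ell)$ that satisfy the size conditions of Step 1. We group them according to $Q$, $Z$, the restriction of $\ell$ to $Z$, and the empirical distribution $\nu$ of $\ell$ on the other $n'=n-|Z|$ states. The number of groups is at most
\[
4^q\Bigl(\sum_{i\le2n/\log n}\binom ni\Bigr)|\mathcal L|^{2n/\log n}(n+1)^{|\mathcal L|}=\e^{o(n)} .
\]
A group determines the empirical distribution $\mu$ of $\ell$ on $[n]$. It therefore determines the law $\kappa$ of $\Phi_Q((X_\lambda)_\lambda)$, where the $X_\lambda$ are independent with law $\mu$.

For a fixed triple, the conditions~\eqref{rule} are independent, and they all hold with probability $\prod_{j\notin Z}\kappa(\ell(j))=\prod_v\kappa(v)^{n'\nu(v)}$. Here $v$ ranges over the support of $\nu$. A group contains at most $\prod_v\nu(v)^{-n'\nu(v)}$ triples. So it contributes at most
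\begin{equation}\label{types}
\exp\bigl(-n'\,\KL(\nu\|\kappa)\bigr),\qquad\KL(\nu\|\kappa)=\sum_v\nu(v)\log\frac{\nu(v)}{\kappa(v)} .
\end{equation}

\medskip\noindent\emph{Step 3: the relative entropy.} To a random label $(b,y)$ we attach the real random variable
\[
Y=b+U^{1/y},
\]
where $U$ is uniform in $(0,1)$ and independent of the label. Let $F_\pi$ be the distribution function of $Y$ when the label has law $\pi$. It is continuous. For $b\in[2q]$ and $\sigma\in(0,1]$, we have $F_\pi(b+\sigma)=\EE_\pi\chi$, where
\[
\chi(b',y)=\begin{cases}1&\text{if }b'<b,\\\sigma^y&\text{if }b'=b,\\0&\text{if }b'>b.\end{cases}
\]
If $b\in Q$ or $\sigma=1$, then
\[
\chi\bigl(\Phi_Q((X_\lambda)_\lambda)\bigr)\le\prod_\lambda\chi(X_\lambda)^{\e^{-\eta}w_\lambda}.
\]
Indeed, both sides are $0$ if the largest class among the $X_\lambda$ exceeds $b$, and both are $1$ if it is less than $b$. If it equals $b$, the inequality is trivial for $\sigma=1$, and follows from $\lfloor t\rfloor_\Gamma\ge\e^{-\eta}t$ for $b\in Q$.

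Each exponent $\e^{-\eta}w_\lambda$ is at most $1$, and their sum is at least $\theta'$. By independence and Jensen's inequality,
\[
F_\kappa(b+\sigma)\le F_\mu(b+\sigma)^{\theta'}\qquad\text{if }b\in Q\text{ or }\sigma=1.
\]
For $b\notin Q$ we use the case $\sigma=1$, together with $F_\mu(b+1)\le F_\mu(b+\sigma)+\eta$. Since also $|F_\mu-F_\nu|\le|Z|/n\le\eta$, we obtain
\begin{equation}\label{cdf}
F_\kappa(t)\le(F_\nu(t)+2\eta)^{\theta'}\qquad\text{for all }t\in\mathbb{R}.
\end{equation}

Let $G=F_\nu(Y)+2\eta$. When the label has law $\nu$, the variable $G-2\eta$ is uniform in $[0,1]$. When it has law $\kappa$, inequality~\eqref{cdf} gives $\PP(G\le s)\le s^{\theta'}$ for $s\in[0,1]$. As $s^{1-\theta'}$ is decreasing, it follows that
\[
\EE_\kappa G^{1-\theta'}\le\int_0^1s^{1-\theta'}\,\theta's^{\theta'-1}\,ds=\theta'.
\]
For any bounded function $\psi$ of the label and of $U$, Jensen's inequality gives $\KL(\nu\|\kappa)\ge\EE_\nu\psi-\log\EE_\kappa\e^\psi$. The choice $\psi=(1-\theta')\log G$ yields
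\[
\KL(\nu\|\kappa)\ge-(\theta'-1)\int_0^1\log(s+2\eta)\,ds-\log\theta'.
\]
The right-hand side depends only on $\theta$ and $q$, and tends to $\theta-1-\log\theta$ as $q\to\infty$. We insert this bound in~\eqref{types}, sum over the $\e^{o(n)}$ groups, and let first $n$ and then $q$ tend to infinity.
\end{proof}

\begin{thm}\label{thm:all}
In the model~\eqref{model}, the probability that~\eqref{mlpr} has more than one solution for some $\alpha\in[0,1)$ is $(2/\e+o(1))^n$.
\end{thm}

\begin{proof}
\emph{Upper bound.} Fix $1<\theta<\theta_1<2$. By Lemma~\ref{lem:sign}, there is $k\ge1$ such that $\Psi_{k+1}$ is negative on the compact set
\[
\{(\alpha,p)\in[0,1]\times[10^{-3},1]:2\alpha p\le\theta_1\}.
\]
We apply Lemmas~\ref{lem:shape} and~\ref{lem:curve} as in the proof of Theorem~\ref{thm:fixed}. Outside an event of probability $\exp(-cn\log^{(k)}n)$, the set $\cS^*$ is a graph, it contains all solutions with $p(x)<10^{-3}$, and
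\begin{equation}\label{dichotomy}
2\alpha p(x)>\theta_1\qquad\text{for all }(x,\alpha)\in\cS\setminus\cS^*.
\end{equation}
So it suffices to bound the probability that some solution has $2\alpha p(x)>\theta_1$.

Given such a solution, let $T=T(x)$. For $a\in T$ and $j\notin T$, put
\[
w_{a,1}=w_{a,2}=\frac{\lfloor n\alpha x_a\rfloor}{n},\qquad\phi_{a,1}(j)=a*j,\qquad\phi_{a,2}(j)=j*a .
\]
Since $\alpha>\frac12$ and $x_a>n^{-2/3}$, these weights lie in $[1/n,1]$. Their sum is at most $2$, and at least $\theta_1-2n^{-1/3}\ge\theta$. The corresponding matrix $W$ satisfies $W^Tx\le\alpha\,x*x<x$ entrywise. As $x$ is positive, $\rho(W)<1$.

There are at most $(n^2+1)^{n^{2/3}}=\e^{o(n)}$ possible pairs $(T,w)$. For each fixed pair, the $\phi_\lambda(j)$ occupy distinct positions of the multiplication table, so Lemma~\ref{lem:radius} applies. The union bound gives $\exp(-(\theta-1-\log\theta)n+o(n))$. It remains to let $\theta\to2$.

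\emph{Lower bound.} Let $d=\lceil\sqrt n\,\rceil$. Write $n-1=n_1+\dots+n_q$, with $n_i=d$ for $i<q$ and $1\le n_q\le d$. Consider the ordered partitions of $[n]$ into layers $L_0=\{1\},L_1,\dots,L_q$ with $|L_i|=n_i$. To each of them we associate the event that
\begin{itemize}
\item $1*1=1$;
\item for $i\ge1$ and $j\in L_i$, both $1*j$ and $j*1$ lie in $L_0\cup\dots\cup L_{i-1}$, and at least one of them lies in $L_{i-1}$.
\end{itemize}
On this event, $L_i$ consists exactly of the states outside the earlier layers for which both products lie in the earlier layers. The partition can thus be recovered from $*$, and the events are disjoint.

For $i\ge2$ and $j\in L_i$, the number of allowed pairs $(1*j,j*1)$ is
\[
(1+(i-1)d)^2-(1+(i-2)d)^2\ge(2i-3)d^2 .
\]
So the union of our events has probability at least
\[
n^{-2d-1}\,\frac{(n-1)!}{n_1!\cdots n_q!}\,\prod_{i=2}^q\Bigl(\frac dn\cdot\frac{(2i-3)d}{n}\Bigr)^{n_i}.
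\]
By Stirling's formula, the multinomial coefficient is $(n/d)^n\e^{o(n)}$, and it cancels the factors $d/n$ up to $\e^{o(n)}$. Comparing the logarithm of the remaining product with an integral, we obtain
\[
\exp\Bigl(n\int_0^1\log(2t)\,dt+o(n)\Bigr)=(2/\e)^n\e^{o(n)}.
\]
On each of our events, the sets $N_i=L_0\cup\dots\cup L_{q-i}$ form a funnel of depth $q$. Lemma~\ref{lem:funnel} gives a solution with $x_1\ge\frac12$ at $\alpha=\alpha_q<1$. Lemma~\ref{lem:curve} gives a second one near $u$, except with probability at most $n^{-n/2}$.
\end{proof}

\begin{cor}
Fix $\varepsilon\in(0,\frac12)$, and condition the model~\eqref{model} on the existence of several solutions for some $\alpha$. With conditional probability tending to $1$, the set $\cS^*$ is the graph of an analytic function, and every $(x,\alpha)\in\cS\setminus\cS^*$ has $\alpha>1-\varepsilon$ and $p(x)>1-\varepsilon$.
\end{cor}

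\begin{proof}
Use~\eqref{dichotomy} with $\theta_1=2-2\varepsilon$. The probability that~\eqref{dichotomy} or the conclusion of Lemma~\ref{lem:curve} fails is negligible compared with $(2/\e+o(1))^n$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For large random tensors of the kind used in~\cite{BP}, the multilinear Pagerank vector is unique for all $\alpha\in[0,1)$ at once, with exponentially high probability. The exceptions are dominated by concentrated solutions that appear near $\alpha=1$, away from the curve followed by continuation. Folds of that curve are much rarer. Hence enlarging $n$ in this model does not give a harder test for continuation methods, and structured examples such as the one in the proof of Theorem~\ref{thm:fold} are needed to produce folds.

Our estimates are asymptotic, and they do not predict the failure counts observed for $n=5$. We have not determined the constants in Theorem~\ref{thm:fixed}. Equations of higher degree and non-uniform teleportation vectors are also left open.

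\begin{thebibliography}{99}

\bibitem{Bro} F.~E. Browder. On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasil. Math.}, 4:183--191, 1960.

\bibitem{BP} A.~Bucci and F.~Poloni. A continuation method for computing the multilinear Pagerank. arXiv:2102.12714, 2021.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{DL} R.~Durrett and T.~M. Liggett. Fixed points of the smoothing transformation. \emph{Z. Wahrsch. Verw. Gebiete}, 64:275--301, 1983.

\bibitem{EFW} A.~Elvey Price, W.~Fang, and M.~Wallner. Compacted binary trees admit a stretched exponential. arXiv:1908.11181, 2019.

\bibitem{FT} D.~Fasino and F.~Tudisco. Ergodicity coefficients for higher-order stochastic processes. arXiv:1907.04841, 2019.

\bibitem{GLY} D.~F. Gleich, L.-H. Lim, and Y.~Yu. Multilinear PageRank. \emph{SIAM J. Matrix Anal. Appl.}, 36:1507--1541, 2015.

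\bibitem{KLL} Y.-C. Kuo, W.-W. Lin, and C.-S. Liu. Continuation methods for computing Z-/H-eigenpairs of nonnegative tensors. arXiv:1702.05841, 2017.

\bibitem{LLNV} W.~Li, D.~Liu, M.~K. Ng, and S.-W. Vong. The uniqueness of multilinear PageRank vectors. \emph{Numer. Linear Algebra Appl.}, 24:e2107, 2017.

\bibitem{Lis} V.~A. Liskovets. Exact enumeration of acyclic deterministic automata. \emph{Discrete Appl. Math.}, 154:537--551, 2006.

\bibitem{MP} B.~Meini and F.~Poloni. Perron-based algorithms for the multilinear PageRank. arXiv:1704.08072, 2017.

\bibitem{Pri} J.-B. Priez. Enumeration of minimal acyclic automata via generalized parking functions. arXiv:1411.4757, 2014.

\end{thebibliography}

\end{document}
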